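\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[T1]{fontenc}

\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbO}{\mathbb{O}}
\newcommand{\AC}{\mathbb{A}_{\mathbb{C}}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\def\rankL{{\mathrm{rank_L}}}
\def\rankR{{\mathrm{rank_R}}}
\def\spanL{{\mathrm{span_L}}}
\def\spanR{{\mathrm{span_R}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

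\journal{}

\begin{document}

\begin{frontmatter}

\title{On the rank of Hankel matrices over the octonions and other simple unital real algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Flores, Flamant and Le Bihan proved that a quaternion Hankel matrix has the same left and right rank, although a general quaternion matrix need not.
We ask which other algebras behave in this way, the two ranks being measured by the real dimensions of the left and right column spans.
Among finite-dimensional simple real algebras with a unit, associative or not, there is exactly one: the octonions.
We deduce that a finite-dimensional unital real division algebra has equal ranks on all Hankel matrices if and only if it is $\bbR$, $\bbC$, $\bbH$ or $\bbO$.
We also show that, over a finite-dimensional simple unital real algebra, every sequence with a left linear recurrence has a right one of the same order if and only if the algebra is commutative, $\bbH$ or $\bbO$.
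\end{abstract}

\end{frontmatter}

\section{Introduction}

Hankel matrices turn the search for a Linear Recurrence Relation (LRR) in a sequence into a question of rank.
To a sequence $\bfh=(h_0,\ldots,h_{N-1})$ in an algebra $\bbA$, one attaches the matrices
\begin{equation*}
\calH_F(\bfh)=\left[h_{i+j}\right]_{0\le i<F,\;0\le j<G},\qquad F+G=N+1 .
\end{equation*}
Their ranks are well understood when $\bbA$ is a field \cite{alpin,heinig}.
When $\bbA$ is not commutative, columns can be combined with coefficients on the left or on the right, which gives two ranks.
These can differ over the quaternions $\bbH$, but the Hankel structure prevents it.

\begin{theorem}[Flores, Flamant and Le Bihan {\cite{flores}}]\label{thm:source}
Every Hankel matrix $\bfH$ over $\bbH$ satisfies $\rankL(\bfH)=\rankR(\bfH)$.
\end{theorem}

It is also observed in \cite{flores} that a quaternion sequence produced by a left LRR obeys a right LRR of the same order, so that the data do not reveal the side of the coefficients.
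It is natural to ask whether these facts are due to the Hankel structure alone, or whether they say something about $\bbH$.
Do they hold for octonions, sedenions, Clifford algebras, or the continuous families of nonassociative real division algebras?
We have not found this question in the literature.

We answer it for all finite-dimensional simple real algebras with a unit, without assuming associativity or any weaker identity.
We first show that Theorem~\ref{thm:source} holds over the octonions $\bbO$ (Theorem~\ref{thm:octonion}).
The main result is the converse (Theorem~\ref{thm:main}): over any such algebra other than $\bbH$ and $\bbO$, if the two ranks agree on Hankel matrices, then they agree on all matrices.
Likewise, $\bbH$ and $\bbO$ are the only noncommutative algebras of this class in which left LRRs can always be replaced by right LRRs of the same order.
Each of the two properties characterizes $\bbR$, $\bbC$, $\bbH$ and $\bbO$ among finite-dimensional unital real division algebras (Theorem~\ref{thm:division}).
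This is the list of Hurwitz's theorem, obtained without reference to a norm.

The octonion case combines two known ideas.
One is the reduction of a Hankel matrix by inversion of a power series, as in partial realization theory \cite{gragg}.
The other is the inversion $a\mapsto\bar a/|a|^2$ used in vector Pad\'e approximation and in its Clifford algebra formulation \cite{gravesmorris,mcleod,roberts}.
Octonion LRRs of order two were solved in closed form by Chapman and Vishkautsan \cite{chapman}.
The closest precedent for the converse is a theorem of Derksen, Klep, Makam and Vol\v{c}i\v{c} \cite[Theorem~5.2]{derksen}: the ranks of $\sum_i A_i\otimes T_i$, for arbitrary matrices $T_i$, determine the tuple $(A_i)$ up to equivalence.
That theorem describes when the two ranks agree on \emph{all} matrices.
In our problem the $T_i$ must be real Hankel matrices, and Theorem~\ref{thm:source} shows that its conclusion can then fail.
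We construct a Hankel test by interleaving the solutions of one LRR.
The construction can only be obstructed by a multiplicative polynomial on $\bbA$, and this leads to Schafer's theory of forms permitting composition \cite{schaferforms}.

Section~\ref{sec:prelim} defines the two ranks and treats the case where they always agree.
Section~\ref{sec:main} proves the octonion theorem and then the classification.
Section~\ref{sec:discussion} reviews common hypercomplex algebras and the role of the assumptions.

\section{Preliminaries}\label{sec:prelim}

Throughout, an \emph{algebra} $\bbA$ is a real vector space of finite dimension $d$, with a bilinear product and a two-sided unit $1\neq0$.
We write $L_a(x)=ax$ and $R_a(x)=xa$, and denote the complexification of $\bbA$ by $\AC$.
The algebra is \emph{simple} if its only two-sided ideals are $0$ and $\bbA$.
It is a \emph{division algebra} if $L_a$ and $R_a$ are invertible for all $a\ne0$, and \emph{alternative} if $L_a^2=L_{a^2}$ and $R_a^2=R_{a^2}$ for all $a$.

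The Cayley--Dickson algebras $\bbR,\bbC,\bbH,\bbO,\ldots$ are obtained by repeated doubling, with
\begin{equation*}
(a+b\ell)(c+e\ell)=(ac-\bar e b)+(ea+b\bar c)\ell,\qquad \overline{a+b\ell}=\bar a-b\ell .
\end{equation*}
All of them satisfy $\bar aa=|a|^2$, so they have no proper nonzero left ideal and are simple.
From $\bbH$ on, only the real elements commute with the whole algebra.
The first four also satisfy
\begin{equation}\label{eq:inverse}
L_{\bar a}L_a=R_{\bar a}R_a=|a|^2 I .
\end{equation}
We refer to \cite{schaferbook,springer} for background.

\begin{definition}[Left and right ranks]
For a matrix $\bfM=[m_{ij}]\in\bbA^{F\times G}$ with columns $\mathbf{m}_j$, let
\begin{equation*}
\spanL(\bfM)=\Big\{\sum_j\alpha_j\mathbf{m}_j \;\Big|\; \alpha_j\in\bbA\Big\},\qquad
\spanR(\bfM)=\Big\{\sum_j\mathbf{m}_j\beta_j \;\Big|\; \beta_j\in\bbA\Big\},
\end{equation*}
and set $\rankL(\bfM)=\frac1d\dim_\bbR\spanL(\bfM)$ and $\rankR(\bfM)=\frac1d\dim_\bbR\spanR(\bfM)$.
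\end{definition}

The two spans are the images of the real block matrices $[R_{m_{ij}}]$ and $[L_{m_{ij}}]$, respectively.
For $\bbA=\bbH$ one recovers the ranks of \cite{flores}.
In general the ranks need not be integers, even over a division algebra.

\begin{example}\label{ex:half}
Over $\bbO=\bbH\oplus\bbH\ell$, a left combination of the columns of
$\left[\begin{smallmatrix}1&\mathbf{i}\\ \mathbf{j}&\mathbf{k}\end{smallmatrix}\right]$
with coefficients $\alpha,\beta$ vanishes if and only if $\alpha=-\beta\mathbf{i}$ and $(\beta\mathbf{i})\mathbf{j}=\beta\mathbf{k}$.
The last equation holds exactly for $\beta\in\bbH$, so the left rank is $(16-4)/8=3/2$.
\end{example}

A sequence $(h_n)$ satisfies a \emph{left LRR of order $S$} if there are $\alpha_0,\ldots,\alpha_{S-1}$ such that
\begin{equation}\label{eq:lrr}
h_{n+S}=\alpha_0h_n+\cdots+\alpha_{S-1}h_{n+S-1}
\end{equation}
whenever the terms are defined.
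Right LRRs have their coefficients on the right.
More generally, a \emph{right relation of order $S$} is a nonzero tuple $(\beta_0,\ldots,\beta_S)$ with $\sum_{s=0}^S h_{n+s}\beta_s=0$ for all $n$.
A right LRR amounts to a right relation with $\beta_S=1$.

\begin{definition}
An algebra has the \emph{Hankel property} if $\rankL(\bfH)=\rankR(\bfH)$ for all its Hankel matrices $\bfH$, of every size.
It has the \emph{switching property} if, for every $S$, each infinite sequence satisfying a left LRR of order $S$ also satisfies a right LRR of order $S$.
\end{definition}

Commutative algebras have both properties.
For the ranks, a weak form of commutativity suffices, namely the existence of a suitable $u\in\bbA$ with
\begin{equation}\label{eq:twist}
v(xu)=(xv)u\qquad\text{for all }x,v\in\bbA .
\end{equation}

\begin{lemma}\label{lem:all}
\begin{enumerate}
\item If \eqref{eq:twist} holds with $R_u$ invertible, then every matrix over $\bbA$ has equal left and right ranks.
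\item Over each Cayley--Dickson algebra of dimension at least $4$, some matrix has different left and right ranks.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:twist}, $(\sum_j\alpha_jm_{ij})u=\sum_jm_{ij}(\alpha_ju)$.
Hence $R_u$, applied entrywise, is a bijection from $\spanL(\bfM)$ onto $\spanR(\bfM)$.

For the second statement we encode intertwining equations in a matrix, as in \cite[Lemma~3.3]{derksen}.
Choose a basis $(e_r)$ with $e_pe_q=\sum_rc_{pq}^re_r$, and let $\bfM$ have the entry $\delta_{pr}e_q-c_{pq}^r$ in row $(p,q)$ and column $r$.
Identify a tuple of coefficients with the values $\phi(e_r)$ of a linear map $\phi:\bbA\to\bbA$.
The left combination of the columns vanishes if and only if $\phi(x)v=\phi(xv)$ for all $x,v$.
The identity map is a solution, so $\rankL(\bfM)<d$.
The right combination vanishes if and only if $v\phi(x)=\phi(xv)$ for all $x,v$.
Taking $x=1$ gives $\phi=R_u$ with $u=\phi(1)$, and then \eqref{eq:twist} holds.
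If $u\neq0$, then $\bbA u$ is a nonzero left ideal by \eqref{eq:twist}, so $\bbA u=\bbA$.
Taking $v=u$ shows that $u$ commutes with $\bbA u$.
Thus $u$ is real and \eqref{eq:twist} makes $\bbA$ commutative, which is false.
Therefore $\phi=0$ and $\rankR(\bfM)=d$.
\end{proof}

\section{The left and right ranks of Hankel matrices over simple algebras}\label{sec:main}

We begin with the octonions.
By Example~\ref{ex:half} and Lemma~\ref{lem:all}, the ranks of an octonion matrix can be fractional and can differ.
Neither happens for Hankel matrices.
The proof also covers the known cases $\bbR$, $\bbC$ and $\bbH$.

\begin{theorem}\label{thm:octonion}
Let $\bbA$ be $\bbR$, $\bbC$, $\bbH$ or $\bbO$, and let $\bfh\in\bbA^N$.
There is an integer $S\le (N+1)/2$ such that, for all $F,G\geq1$ with $F+G=N+1$,
\begin{equation*}
\rankL(\calH_F(\bfh))=\rankR(\calH_F(\bfh))=\min(F,G,S).
\end{equation*}
\end{theorem}
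\begin{proof}
We use induction on $N$, giving rank $0$ to empty matrices.
If $\bfh$ is zero or empty, take $S=0$.

Otherwise, we first reduce to $h_0\ne0$.
Let $\lambda$ be the $\bbA$-valued linear map on real binary forms of degree $N-1$ given by $\lambda(s^{N-1-n}t^n)=h_n$.
Then $\calH_F(\bfh)$ is the matrix of $(P,Q)\mapsto\lambda(PQ)$ in the monomial bases of degrees $F-1$ and $G-1$.
Replacing $s$ by $s+ct$, with $c\in\bbR$, gives a new sequence whose Hankel matrices differ from the old ones by invertible real row and column operations.
These operations preserve both ranks.
The new first term is $\sum_n\binom{N-1}{n}c^nh_n$, which is nonzero for a suitable $c$.

Now let $h(z)=\sum_{n<N}h_nz^n$, where $z$ is treated as a real variable, and define the formal series
\begin{equation*}
g(z)=\sum_{n\ge0}g_nz^n=\overline{h(z)}\,/\,|h(z)|^2 .
\end{equation*}
Put either $(B_n,C_n)=(L_{h_n},L_{g_n})$ for all $n$, or $(B_n,C_n)=(R_{h_n},R_{g_n})$ for all $n$, with $h_n=0$ for $n\geq N$.
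In both cases \eqref{eq:inverse} shows that the series $B(z)=\sum B_nz^n$ and $C(z)=\sum C_nz^n$ are inverse to each other.
Consequently,
\begin{align*}
C(z)\Big(\sum_{i,j\ge0}B_{i+j}z^iy^j\Big)C(y)
&=C(z)\,\frac{zB(z)-yB(y)}{z-y}\,C(y)\\
&=\frac{zC(y)-yC(z)}{z-y}
=C_0-\sum_{i,j\ge1}C_{i+j}z^iy^j .
\end{align*}
On the coefficients with $i<F$ and $j<G$, the factors $C(z)$ and $C(y)$ act as block triangular matrices with the invertible diagonal block $C_0$.
Hence, for the left rank as well as for the right rank,
\begin{equation}\label{eq:step}
\mathrm{rank}\,\calH_F(h_0,\ldots,h_{N-1})=1+\mathrm{rank}\,\calH_{F-1}(g_2,\ldots,g_{N-1}).
\end{equation}
The shorter sequence depends neither on $F$ nor on the side.
If $S'$ is its integer, then $S=S'+1$ works for $\bfh$.
\end{proof}

\begin{corollary}\label{cor:switch}
Over $\bbR$, $\bbC$, $\bbH$ or $\bbO$, a finite or infinite sequence satisfies a left LRR of order $S$ if and only if it satisfies a right LRR of order $S$.
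\end{corollary}
\begin{proof}
Suppose that a sequence of length $N>S$ satisfies a left LRR of order $S$.
Let $\bfH=[\bfH'\;\mathbf{c}]$ be its Hankel matrix with $S+1$ columns, $\mathbf{c}$ being the last one.
The map $\alpha\mapsto\alpha\mathbf{c}$ from $\bbA$ onto $\spanL(\bfH)/\spanL(\bfH')$ vanishes at $1$, so $\rankL(\bfH)<\rankL(\bfH')+1$.
By Theorem~\ref{thm:octonion} these two ranks are integers, hence equal, and the right ranks are then equal too.
Therefore $\mathbf{c}\in\spanR(\bfH)=\spanR(\bfH')$, which is a right LRR.

For an infinite sequence, the right coefficients valid for the first $N$ terms form a decreasing family of nonempty affine subspaces of $\bbA^S$.
Such a family has a common point.
The converse is symmetric.
\end{proof}

We now take an arbitrary algebra $\bbA$ and work towards the converse.
In Corollary~\ref{cor:switch}, the right coefficients depend on the initial values of the sequence.
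Our strategy is to remove this dependence by placing a basis of the solutions of one left LRR inside a single sequence.
For this to succeed, we must avoid the complex solutions that have a right relation of too low an order.

\begin{definition}
For $\balpha=(\alpha_0,\ldots,\alpha_{S-1})\in\AC^S$, let $\calB(\balpha)\subset\AC^S$ be the set of initial values $\bfv=(h_0,\ldots,h_{S-1})$ for which the infinite solution of \eqref{eq:lrr} has a right relation of order $S-1$ over $\AC$.
\end{definition}

Each $\calB(\balpha)$ is a cone.
The equations of a right relation are polynomial in $(\balpha,\bfv)$ and linear in the relation.
Since projection along a projective space is a closed map, the set $\{(\balpha,\bfv)\mid\bfv\in\calB(\balpha)\}$ is Zariski closed.
For $S=1$ and $x\in\AC$, the definition reads
\begin{equation*}
\calB(x)=\big\{v\in\AC\;\big|\;\text{there is } b\neq0 \text{ with } (L_x^kv)\,b=0\text{ for all }k\ge0\big\}.
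\end{equation*}
The next two lemmas treat complementary cases.

\begin{lemma}\label{lem:test}
Suppose that there are $x\in\AC$ and a two-dimensional complex subspace $\Pi\subset\AC$ with $\Pi\cap\calB(x)=\{0\}$.
Then there is an infinite sequence $(w_n)$ in $\bbA$, satisfying a left LRR of some order $S$, with the following property.
In every right relation $(\gamma_0,\ldots,\gamma_S)\in\bbA^{S+1}$ of $(w_n)$, the element $u=\gamma_S$ is nonzero and satisfies \eqref{eq:twist}.
\end{lemma}
\begin{proof}
Step 1. We choose an LRR and a basis of its solutions.
Let $p=d^2-1\geq 3$, and consider the following conditions on $\balpha,\bfv_0,\ldots,\bfv_p\in\AC^d$:
\begin{enumerate}
\item[(a)] $\alpha_0,\ldots,\alpha_{d-1}$ is a basis of $\AC$, and $\bfv_0,\ldots,\bfv_p$ is a basis of $\AC^d$;
\item[(b)] $\sum_{i=0}^p\xi^{p-i}\zeta^i\bfv_i\notin\calB(\balpha)$ for all $(\xi,\zeta)\in\bbC^2\setminus\{0\}$.
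\end{enumerate}
Condition (a) defines a nonempty Zariski open set.
Condition (b) is also Zariski open, since its complement is the projection of a closed set along the projective line of $[\xi:\zeta]$.
To see that (b) can be met, let $a,a'$ be a basis of $\Pi$ and take
\begin{equation*}
\balpha=(x,0,\ldots,0),\qquad \bfv_0=(0,\ldots,0,a),\qquad \bfv_p=(0,\ldots,0,a'),
\end{equation*}
the other $\bfv_i$ being zero.
With $v=\xi^pa+\zeta^pa'\in\Pi\setminus\{0\}$, the corresponding solution has $h_{kd+d-1}=L_x^kv$ and all other terms zero.
A right relation $(\beta_0,\ldots,\beta_{d-1})$, written at $n=kd+d-1-s$, would give $(L_x^kv)\beta_s=0$ for all $k$ and $s$.
This is impossible because $v\notin\calB(x)$.

The set defined by (a) and (b) is thus open and nonempty, so it contains a real point, which we fix.
Let $g^{(i)}$ be the solution of \eqref{eq:lrr} with coefficients $\balpha$ and initial values $\bfv_i$.
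Define linear maps on $\AC^d$ by
\begin{equation*}
\Phi_i(b_0,\ldots,b_{d-1})=\Big(\sum_{s=0}^{d-1}g^{(i)}_{k+s}\,b_s\Big)_{k\ge0},\qquad \Phi(\zeta)=\sum_{i=0}^p\zeta^i\Phi_i .
\end{equation*}
Their images lie in one finite-dimensional space of sequences, so $\Phi(\zeta)$ is a polynomial matrix.
By (b), $\Phi_p$ is injective and $\Phi(\zeta)$ is injective for every $\zeta\in\bbC$.
The Smith form then provides a polynomial matrix $\Psi(\zeta)$, of some degree $q$, with $\Psi(\zeta)\Phi(\zeta)=I$.

Step 2. We interleave the solutions.
Let $m=2p+q+1$ and set
\begin{equation*}
w_{km+m-1-i}=g^{(i)}_k\qquad(k\ge0,\;0\le i\le p),
\end{equation*}
all other $w_n$ being zero.
Then $w_{n+dm}=\sum_{s<d}\alpha_sw_{n+sm}$, which is a left LRR of order $S=dm$.
Let $(\gamma_0,\ldots,\gamma_S)$ be a right relation of $(w_n)$, and put $\gamma_j=0$ for $j\notin[0,S]$.
At $n=km+m-1-r$, the relation becomes
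\begin{equation}\label{eq:interleaved}
\sum_{i=0}^p\;\sum_{s\ge0}g^{(i)}_{k+s}\,\gamma_{sm+r-i}=0\qquad(k\ge0,\;0\le r<m).
\end{equation}

Step 3. We show that $\gamma_j=0$ unless $m$ divides $j$.
For $0<r<m$, let $\bfb_r=(\gamma_{r},\gamma_{m+r},\ldots,\gamma_{(d-1)m+r})$.
When $p<r<m$, all the numbers $r-i$ lie strictly between $0$ and $m$, and \eqref{eq:interleaved} says that
\begin{equation}\label{eq:chain}
\Phi_0\bfb_r+\Phi_1\bfb_{r-1}+\cdots+\Phi_p\bfb_{r-p}=0\qquad(p<r<m).
\end{equation}
With $\bfb(\zeta)=\sum_{0<r<m}\bfb_r\zeta^r$, this means that $\Phi(\zeta)\bfb(\zeta)$ has no term of degree $r$ for $p<r<m$.
Hence $\bfb(\zeta)=\Psi(\zeta)\Phi(\zeta)\bfb(\zeta)$ has no term of degree $r$ for $p+q<r<m$.
By the choice of $m$, this gives $\bfb_{m-p}=\cdots=\bfb_{m-1}=0$.
Since $\Phi_p$ is injective, applying \eqref{eq:chain} for $r=m-1,m-2,\ldots,p+1$ in turn shows that all the $\bfb_r$ vanish.

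Step 4. We derive the identity.
Write $\beta_s=\gamma_{sm}$ and $u=\beta_d=\gamma_S$.
For $0\le r\le p$, only the term $i=r$ survives in \eqref{eq:interleaved}, so $(\beta_0,\ldots,\beta_d)$ is a right relation of each $g^{(r)}$.
By (a), it is a right relation of every solution of the LRR with coefficients $\balpha$.
Apply it at $n=0$ to the solution whose initial values are $h_s=v$ and zero elsewhere.
We obtain
\begin{equation*}
v\beta_s+(\alpha_sv)u=0\qquad(v\in\bbA,\;0\le s<d).
\end{equation*}
Taking $v=1$ gives $\beta_s=-\alpha_su$.
As the relation is nonzero, $u\neq0$.
Moreover $v(\alpha_su)=(\alpha_sv)u$, and \eqref{eq:twist} follows because the $\alpha_s$ span $\bbA$.
\end{proof}

\begin{lemma}\label{lem:form}
Suppose that no pair $(x,\Pi)$ as in Lemma~\ref{lem:test} exists.
Then there is a homogeneous polynomial $\nu:\bbA\to\bbR$ of positive degree such that
\begin{equation}\label{eq:mult}
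\nu(1)=1,\qquad \nu(xv)=\nu(x)\nu(v)\quad\text{for all }x,v\in\bbA .
\end{equation}
\end{lemma}
\begin{proof}
The case $\bbA=\bbR$ is clear, so let $d\ge2$.
For each $x\in\AC$, the closed cone $\calB(x)$ meets every two-dimensional subspace nontrivially, so its dimension is at least $d-1$.
It is contained in the hypersurface $Z=\{v\in\AC\mid\det L_v=0\}$, and therefore contains an irreducible component of $Z$.
For each of the finitely many components $Y$, the set $\{x\mid Y\subset\calB(x)\}$ is Zariski closed.
These sets cover $\AC$, so one of them equals $\AC$.
Fix the corresponding component $Y$.

Let $x\in\AC$.
If $v\in\calB(x)$, then $v+t\,xv\in\calB(x)$ for all $t\in\bbC$, with the same element $b$.
The image of $\bbC\times Y$ under $(t,v)\mapsto v+t\,xv$ is thus an irreducible subset of $Z$ that contains $Y$, so it equals $Y$.
Hence $(1+x)Y\subset Y$ for all $x$, or equivalently $xY\subset Y$ for all $x$.

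Let $f$ be the irreducible homogeneous polynomial defining $Y$.
Since $1\notin Z$, we may normalize it by $f(1)=1$.
The polynomial $v\mapsto f(xv)$ vanishes on $Y$ and has degree at most $\deg f$, so it is a constant multiple of $f$.
Evaluation at $v=1$ shows that the constant is $f(x)$.
The restriction of $|f|^2$ to $\bbA$ satisfies \eqref{eq:mult}.
\end{proof}

The following lemma is the case of simple algebras in Schafer's theorem on forms permitting composition \cite{schaferforms}.
That theorem is stated for nondegenerate forms, so we include a proof that needs no such hypothesis.

\begin{lemma}[after Schafer]\label{lem:schafer}
A simple algebra carrying a homogeneous polynomial $\nu$ of positive degree that satisfies \eqref{eq:mult} is alternative.
\end{lemma}
\begin{proof}
Near $1$, put $\varphi=\log\nu$.
Write $D\varphi_x$ for its differential at $x$, and let $\tau=D\varphi_1$.
Euler's identity gives $\tau(1)=\deg\nu\neq0$.
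Differentiating $\varphi(xv)=\varphi(x)+\varphi(v)$ in each variable, we get
\begin{equation}\label{eq:diff}
D\varphi_{xv}(xy)=D\varphi_v(y),\qquad D\varphi_{xv}(yv)=D\varphi_x(y).
\end{equation}
In particular $D\varphi_x=\tau\circ L_x^{-1}=\tau\circ R_x^{-1}$.
Expanding at $x=1-a$ up to order two yields
\begin{equation*}
\tau(ay)=\tau(ya),\qquad \tau(a(ay))=\tau((ya)a)=\sigma(a,a,y),
\end{equation*}
where $\sigma=\frac12D^3\varphi_1$ is a symmetric trilinear form.
The form $\tau(a(bc))-\sigma(a,b,c)$ therefore vanishes when $a=b$ and when $a=c$, so it is alternating.
It follows that $\tau(a(bc))$ is invariant under cyclic permutations, and so $\tau(a(bc))=\tau((ab)c)$.
The radical of the symmetric bilinear form $\tau(ab)$ is then a two-sided ideal.
It does not contain $1$, so it is zero.

We can thus define a smooth map $\iota$ near $1$ by $D\varphi_x(y)=\tau(\iota(x)y)$, with $\iota(1)=1$.
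The first equation of \eqref{eq:diff} becomes
\begin{equation}\label{eq:iota}
\iota(xv)\,x=\iota(v).
\end{equation}
For $v=1$ this is $\iota(x)x=1$, whose derivative is $D\iota_x(y)\,x=-\iota(x)y$.
In particular $D\iota_1=-I$.
Differentiating \eqref{eq:iota} at $v=1$ in the direction $b$ now gives $D\iota_x(xb)\,x=-b$, that is, $\iota(x)(xb)=b$.
Hence $L_x^{-1}=L_{\iota(x)}$.
For small real $t$, the operator $L_{1-ta}^{-1}=\sum_nt^nL_a^n$ thus lies in the linear space of left multiplications, and so does its coefficient $L_a^2$.
Evaluating at $1$ gives $L_a^2=L_{a^2}$.
The same argument in the opposite algebra gives $R_a^2=R_{a^2}$.
\end{proof}

\begin{lemma}\label{lem:split}
A simple alternative algebra with the Hankel property or the switching property is isomorphic to $\bbR$, $\bbC$, $\bbH$ or $\bbO$.
\end{lemma}
\begin{proof}
By the theorems of Zorn, Wedderburn and Frobenius (see \cite[Chapter~III]{schaferbook} and \cite[Chapter~1]{springer}), any other simple alternative algebra is of one of two types.
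It is either the algebra of $n\times n$ matrices over $\bbR$, $\bbC$ or $\bbH$ with $n\ge2$, or the split octonion algebra over $\bbR$ or $\bbC$.
The latter consists of $2\times2$ arrays with scalars on the diagonal and $3$-vectors off it, multiplied by
\begin{equation*}
\begin{bmatrix}a&\mathbf{x}\\ \mathbf{y}&b\end{bmatrix}
\begin{bmatrix}a'&\mathbf{x}'\\ \mathbf{y}'&b'\end{bmatrix}
=\begin{bmatrix}aa'+\mathbf{x}\cdot\mathbf{y}'&a\mathbf{x}'+b'\mathbf{x}-\mathbf{y}\times\mathbf{y}'\\
a'\mathbf{y}+b\mathbf{y}'+\mathbf{x}\times\mathbf{x}'&bb'+\mathbf{y}\cdot\mathbf{x}'\end{bmatrix}.
\end{equation*}
In both types, let $e$ have a $1$ in the upper left corner and zeros elsewhere.
Then $J=e\bbA$ consists of the elements supported on the first row.

List a real basis of $J$ as a matrix with one row, which is a Hankel matrix.
Its left span is $\bbA$, whereas every element of its right span has a zero in the lower right corner.
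So the Hankel property fails.
Next, choose $x$ with $xe\notin J$.
The sequence $h_n=L_x^ne$ satisfies a left LRR of order $1$, but $h_1\notin h_0\bbA$.
So the switching property fails as well.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\bbA$ be a finite-dimensional simple real algebra with a unit, not necessarily associative.
\begin{enumerate}
\item $\bbA$ has the Hankel property if and only if it is isomorphic to $\bbH$ or $\bbO$, or satisfies \eqref{eq:twist} for some $u$ with $R_u$ invertible.
\item The left and right ranks agree on all Hankel matrices over $\bbA$, but not on all matrices, if and only if $\bbA$ is isomorphic to $\bbH$ or $\bbO$.
\item $\bbA$ has the switching property if and only if it is commutative or isomorphic to $\bbH$ or $\bbO$.
\end{enumerate}
\end{theorem}
\begin{proof}
The three conditions are sufficient by Lemma~\ref{lem:all}, Theorem~\ref{thm:octonion} and Corollary~\ref{cor:switch}.
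Necessity in the second statement follows from the first statement and Lemma~\ref{lem:all}.
It remains to consider an algebra with the Hankel property or the switching property.

Case 1. No pair $(x,\Pi)$ as in Lemma~\ref{lem:test} exists.
By Lemmas~\ref{lem:form}, \ref{lem:schafer} and~\ref{lem:split}, $\bbA$ is $\bbR$, $\bbC$, $\bbH$ or $\bbO$.
The first two are commutative and satisfy \eqref{eq:twist} with $u=1$.

Case 2. Such a pair exists.
Let $(w_n)$ and $S$ be given by Lemma~\ref{lem:test}.
Under the switching property, $(w_n)$ has a right relation with $\gamma_S=1$.
Then \eqref{eq:twist} holds with $u=1$, so $\bbA$ is commutative.

Assume the Hankel property instead.
For every $F$, the $F\times(S+1)$ matrix $[w_{i+j}]$ has left rank less than $S+1$, hence right rank less than $S+1$.
The tuples $(\gamma_j)$ with $\sum_jw_{i+j}\gamma_j=0$ for $0\le i<F$ therefore form a nonzero subspace of $\bbA^{S+1}$.
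These subspaces decrease with $F$, so they have a common nonzero element.
By Lemma~\ref{lem:test}, \eqref{eq:twist} holds for some $u\neq0$.

To see that $R_u$ is invertible, note that $J=\bbA u$ is a nonzero left ideal by \eqref{eq:twist}.
A row listing a real basis of $J$ is a Hankel matrix with left span $J$.
Its right span contains $J$ and has the same dimension, so it equals $J$.
Thus $J$ is a two-sided ideal, and $\bbA u=\bbA$ by simplicity.
\end{proof}

For division algebras, a topological obstruction rules out \eqref{eq:twist} beyond dimension two.
We use Hubbuck's theorem \cite{hubbuck}: a connected finite complex with a homotopy commutative H-space structure is contractible or has the homotopy type of a torus.

\begin{theorem}\label{thm:division}
For a finite-dimensional real division algebra $\bbA$ with a unit, the following are equivalent:
\begin{enumerate}
\item $\bbA$ has the Hankel property;
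\item $\bbA$ has the switching property;
\item $\bbA$ is isomorphic to $\bbR$, $\bbC$, $\bbH$ or $\bbO$.
\end{enumerate}
\end{theorem}
\begin{proof}
A division algebra is simple, and a unital one of dimension at most $2$ is $\bbR$ or $\bbC$.
By Theorem~\ref{thm:main}, it is enough to show that \eqref{eq:twist} has no solution $u\ne0$ when $d\ge3$.
The product of $\bbA$ induces a continuous multiplication with unit on the sphere $(\bbA\setminus\{0\})/\bbR_{>0}$, which is thus an H-space.
Along a path from $u$ to $1$ in $\bbA\setminus\{0\}$, the two sides of \eqref{eq:twist} deform into $vx$ and $xv$.
The multiplication would then be homotopy commutative.
This contradicts Hubbuck's theorem, since a sphere of dimension $d-1\ge2$ is simply connected and not contractible.
\end{proof}

\section{Discussions}\label{sec:discussion}

\paragraph{Consequences for hypercomplex algebras}
By Lemma~\ref{lem:all} and Theorem~\ref{thm:main}, the sedenions and all later Cayley--Dickson algebras have neither property.
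The theorem also settles the Hankel property for direct products of simple algebras: the spans split along the factors, so a product has the property exactly when each factor has it.
Among the real Clifford algebras of nondegenerate quadratic forms, it therefore holds only for $\bbR$, $\bbC$, $\bbH$, $\bbR\times\bbR$ and $\bbH\times\bbH$.
In particular it fails for split quaternions and for biquaternions.
Over such algebras, a low-rank Hankel model has to specify its side.

\paragraph{Identifying the side of an LRR}
Within noncommutative simple algebras, the complete ambiguity between left and right LRRs noticed in \cite{flores} occurs only for $\bbH$ and $\bbO$.
Every other such algebra carries a sequence that has a left LRR and no right LRR of the same order.
The order produced by Lemma~\ref{lem:test} is large, and we do not know the smallest order that always suffices.

\paragraph{The two properties are distinct}
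Identity \eqref{eq:twist} does not force a simple algebra to be commutative.
Let $\bbA=\bbA_+\oplus\bbA_-$ as a vector space, where $\bbA_\pm$ has the basis $e_\pm,a_\pm,b_\pm$.
Let $e_\pm$ act as a two-sided identity on $\bbA_\pm$, put $a_\pm b_\pm=-b_\pm a_\pm=e_\mp$, and let all other products of basis vectors vanish.
The unit is $e_++e_-$, and a check on basis vectors gives \eqref{eq:twist} for $u=e_+-e_-$, with $R_u^2=I$.
A nonzero ideal meets some $\bbA_\pm$ nontrivially.
Multiplying by $a_\pm$, $b_\pm$ and $e_\pm$, one finds that it contains $e_\mp$, hence $\bbA_\mp$, and finally $e_\pm$.
So $\bbA$ is simple, and it has the Hankel property without the switching property.

\paragraph{Algebras that are not simple or have no unit}
Simplicity cannot be dropped from Theorem~\ref{thm:main}.
Consider the dual quaternions $\bbH\oplus\varepsilon\bbH$, where $\varepsilon$ is central and $\varepsilon^2=0$.
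If a sequence has a term outside $\varepsilon\bbH$, the change of variables in the proof of Theorem~\ref{thm:octonion} makes $h_0$ invertible, and \eqref{eq:step} holds with $g(z)=h(z)^{-1}$.
If the sequence is $\varepsilon\bfh'$ with $\bfh'$ in $\bbH^N$, the spans of its Hankel matrices are $\varepsilon$ times those of $\bfh'$.
By induction, the dual quaternions have the Hankel property, while a quaternion matrix with different ranks keeps them over this algebra.

The unit is needed in Theorem~\ref{thm:division}.
The product $x\circ y=\bar xy$ makes $\bbH$ a division algebra without a two-sided unit, and conjugation exchanges the left and right spans of every matrix over it.
We leave open the classification of the algebras with the Hankel property when either assumption is removed.

\end{document}
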